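# PRIVATE EVOLUTION FOR QUADRATIC IPMS: A SHARP POPULATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private Evolution (PE) builds differentially private (DP) synthetic data by perturbing a population of records and selecting among the results. Recent work shows that evolution can stall on integral probability metrics (IPMs) induced by quadratic queries. That lower bound uses a population of one record, and the accompanying algorithm covers only linear queries. We ask how large the population needs to be. We consider data in the unit ball of $\mathbb R^d$, Gaussian variations, and exponential-mechanism selection between a population and its variation. The answer is exactly $d+2$.

With $d+2$ records, evolution optimizes every quadratic IPM from every initialization, in polynomially many rounds and without a surrogate. Its error is $O(d^2/(n\varepsilon))$, the optimal rate under pure DP. With $d+1$ records, the target can be matched exactly and there are no spurious local minima, yet evolution can be trapped for exponentially many rounds at every selection strength. Greedy selection fails at every population size, and so does private selection once any smooth non-quadratic function of a fixed number of coordinates is allowed in the queries. The positive result rests on a Poincaré inequality that holds at all temperatures for Gibbs measures whose energy is convex in the first two moments.

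## 1 INTRODUCTION

A private synthetic dataset is useful to the extent that it answers statistical queries as the sensitive dataset would. For a query class $\mathcal F$, the error is the IPM $D_{\mathcal F}(S,S')=\sup_{f\in\mathcal F}|f(S)-f(S')|$, where $f(S)$ is the average of $f$ over $S$. Quadratic queries are a basic case, since they determine covariances, principal components and least-squares fits.

Private Evolution (Lin et al., 2023) maintains a population of $m$ synthetic records, generates random variations of them, and uses the sensitive data only for selection. Its Wasserstein guarantee decays as $(n\varepsilon)^{-1/d}$ (González Lara et al., 2026). Anonymous (2026) studied whether simpler IPMs allow faster rates. They proved that *direct evolution*, which greedily minimizes the IPM over the variations, can stall on three convex quadratic queries. For linear queries they obtained error $\widetilde O((d^2/(n\varepsilon))^{1/3})$ by optimizing a surrogate and rebuilding the population in every round.

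Their lower bound evolves a single record, and their upper bound gains nothing from having more. Neither result explains what the population is for. This leads to our question:

*Is there a population size at which evolution can optimize every quadratic IPM? If so, what is the smallest one?*

For greedy selection there is none (Proposition 3.1). We therefore study a simple private rule, in which the exponential mechanism chooses between the current population and its variation. One might expect the answer $d+1$, because that many records can realize any mean and covariance, and the IPM then has no spurious local minima. Theorem 3.1 shows that $d+1$ records are still too few. There is an entropic barrier that no choice of selection strength or variation scale removes.

One more record is enough. With $m=d+2$, the last iterate is private and has error $O(d^2/(n\varepsilon))$ for every quadratic IPM (Theorem 4.2). On the ball, this is the cube of the earlier rate, for a larger class of queries. Both sides of the threshold come from the factor $\det(C)^{(m-d-2)/2}$, which measures the volume of populations with covariance $C$. This factor is log-concave exactly when $m\ge d+2$. Proposition 5.1 shows that the positive result cannot be extended past quadratics.

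In particular, on the three-query instance, private selection is exponentially faster than non-private greedy selection.

### 1.1 Related work

**Theory of Private Evolution.** Lin et al. (2023) and González Lara et al. (2026) analyze PE in Wasserstein distance, and McMillan et al. (2026) replace the ambient dimension by an intrinsic one. The closest work is Anonymous (2026), whose variation model and three-query instance we use. We know of no earlier PE guarantee for general quadratic IPMs with polynomial sample size. That accepting worse candidates can help an evolutionary algorithm is well known (Oliveto et al., 2018).

**Sampling for privacy.** Blum et al. (2013) apply the exponential mechanism (McSherry & Talwar, 2007) to whole synthetic datasets, without an efficient sampler. Deducing privacy from the mixing of a Markov chain is standard for log-concave targets (Bassily et al., 2014), but our target is not log-concave. At $m=d+2$, its moments follow a truncated analogue of the $K$-norm mechanism (Hardt & Talwar, 2010). For covariance release in nuclear norm, the rate $d^2/(n\varepsilon)$ is attained by direct perturbation (d'Orsi & Novikov, 2025) and is optimal (d'Orsi et al., 2026). Our contribution is to determine when variation and selection attain this rate.

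**Factorized convex problems.** A population is a factorization of its moment matrix, as in Burer & Monteiro (2005). Moitra & Risteski (2020) prove local mixing for matrix factorization, sensing and completion at low temperature. We follow their decomposition of variance along and across group orbits. Li & Erdogdu (2023) treat linear objectives on products of spheres, and Chewi et al. (2024) treat smooth convex mean-field energies. Our inequality is global, allows any convex energy, and has a constant independent of the temperature. We are not aware of an earlier statement of it, or of the barrier at $d+1$.

## 2 NOTATION AND PROBLEM SETUP

Let $d\ge2$, and let $\mathcal X$ be the unit ball of $\mathbb R^d$. Unmarked norms are Euclidean or Frobenius. The sensitive dataset is $S\in\mathcal X^n$. A population is a matrix $Y\in\mathbb R^{m\times d}$ with rows $y_1,\dots,y_m$. Its moments are
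$$\mu=\frac1m\sum_j y_j,\qquad \Sigma=\frac1m\sum_j y_jy_j^\top,\qquad C=\Sigma-\mu\mu^\top,\qquad M=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma\end{pmatrix}.$$

**Definition 2.1** (Differential privacy; Dwork et al., 2006). *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ whenever $S$ and $S'$ differ in one record. It is $\varepsilon$-DP if this holds with $\delta=0$.*

**Quadratic IPMs.** A *quadratic class* is any family $\mathcal F$ of polynomials of degree at most two that map $\mathcal X$ into $[0,1]$. We write $\Phi(Y)=D_{\mathcal F}(S,Y)$. For a quadratic class, $\Phi(Y)$ is a seminorm of $M(Y)-M(S)$.

**Evolution algorithms.** As in the algorithms of Anonymous (2026), variations may leave $\mathcal X$. We constrain only their average squared norm, so populations lie in $\mathcal K_m=\{Y:\|Y\|^2\le m\}$.

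*Gibbs evolution* has two parameters: a selection strength $\beta\ge0$ and a law for the scale $\sigma>0$. In each round it draws $\sigma$ and a standard Gaussian matrix $\Xi$, and forms $Y'=S_t+\sigma\Xi$. If $Y'\notin\mathcal K_m$, it keeps $S_t$. Otherwise it selects $S_{t+1}\in\{S_t,Y'\}$ with probabilities proportional to $e^{-\beta\Phi}$. This is the rule of Barker (1965), and it is reversible with respect to
$$\pi(dY)\propto e^{-\beta\Phi(Y)}\,\mathbf 1_{\mathcal K_m}(Y)\,dY.$$

**Moment coordinates.** The moments of $S$ and of every $Y\in\mathcal K_m$ lie in the convex body $\mathcal M=\{M\succeq0:\ M_{00}=1,\ \operatorname{tr}\Sigma\le1\}$, which has dimension $k=d(d+3)/2$. Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^m$. Then
$$Y=\mathbf 1\mu^\top+\sqrt m\,UZ,\qquad Z\in\mathbb R^{(m-1)\times d},\qquad C=Z^\top Z,\qquad \|Y\|^2=m(\|\mu\|^2+\|Z\|^2).\tag{1}$$
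For $m\ge d+1$, the Wishart Jacobian (Muirhead, 1982, Theorem 2.1.14) shows that Lebesgue measure $dY$ pushes forward to a constant multiple of
$$\det(C)^{a}\,d\mu\,dC\quad\text{on }\{C\succ0\},\qquad a=\tfrac12(m-d-2).\tag{2}$$
Note that $d\mu\,dC=d\mu\,d\Sigma$ and $\det C=\det M$.

## 3 A REPRESENTABLE TARGET NEED NOT BE REACHABLE

We first show that a large population does not rescue greedy selection. The instance is the quadratic one of Anonymous (2026), transferred to the ball.

**Proposition 3.1** (Greedy selection fails at every population size). *There are three convex quadratic queries and a one-point target with the following property. For any $m$, start with all records at the origin, where $\Phi=3/67$. Consider any rule that forms $S_{t+1}$ from the current records and their Gaussian variations, and that never increases $\Phi$. The scales may be adaptive, and variations may be projected onto $\mathcal X$. With $N$ variations in total, the rule leaves $S_0$ with probability at most $2Ne^{-d/4}$.*

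Gibbs evolution can accept worse populations, and at $m=d+1$ it faces no spurious local minima. To see this, write the square matrix $Z$ as $OC^{1/2}$ with $O$ orthogonal. Keep $O$ fixed and move $M$ along the segment to $M(S)$. This gives a continuous path in $\mathcal K_m$ along which $\Phi$ decreases linearly to zero. Evolution may nevertheless fail to follow it.

**Theorem 3.1** (An entropic barrier up to $d+1$ records). *There are absolute constants $c,d_0>0$ such that, for every $d\ge d_0$, some quadratic class has the following property. Let $S$ consist of the vertices of a regular simplex inscribed in the unit sphere, repeated equally often. For every $m\le d+1$, every $\beta\ge0$, every scale law and every $T$, there is an $S_0\in\mathcal K_m$ from which Gibbs evolution satisfies*
$$\Pr\Big(\min_{t\le T}D_{\mathcal F}(S,S_t)\le c/d^2\Big)\le 6(T+1)e^{-d/32}.$$

The proofs are in Appendices A.1 and A.2. The error floor in Theorem 3.1 does not decrease with $n$.

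The idea is as follows. The queries confine $C$ to a thin tube around the ray $\{sI\}$ and weakly reward larger $s$. At $m=d+1$, the volume factor (2) is $s^{-d/2}$ along this ray, which favors a collapsed population. The width of the tube and the value of $s$ at which the reward prevails both scale as $1/\beta$. Stronger selection therefore moves the barrier without lowering it.

## 4 A PRIVATE EVOLUTION ALGORITHM FOR ALL QUADRATIC IPMS

For $m\ge d+2$, the exponent in (2) is nonnegative. Section 4.1 shows that $\pi$ then has no bottleneck. Section 4.2 derives privacy and accuracy from this.

### 4.1 Warm-up: $d+2$ records remove every bottleneck

**Theorem 4.1** (Poincaré inequality at all temperatures). *Let $m\ge d+2$ and $\kappa=m/(m-d-1)$. Let $V:\mathcal M\to\mathbb R$ be convex and continuous, and let $\pi\propto e^{-V(M(Y))}$ on $\mathcal K_m$. Then every smooth $g:\mathbb R^{m\times d}\to\mathbb R$ satisfies*
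$$\operatorname{Var}_\pi g\le48\,\kappa\;\mathbb E_\pi\|\nabla g\|^2.$$

The constant does not depend on $V$, and for $m\ge2d+2$ it is at most $96$. The proof, in Appendix A.3, uses two facts. The moments have a log-concave law, and populations with the same moments form a single orbit of a rotation group.

### 4.2 Privacy and accuracy of the last iterate

The distribution $\pi$ is the exponential mechanism over all populations. Once the chain has mixed, its last iterate is therefore private, however many selections were made. One post-processing step at the end returns the records to $\mathcal X$.

**Algorithm 1** Private Gibbs evolution

**Require:** Sensitive dataset $S\in\mathcal X^n$, quadratic class $\mathcal F$, data-independent $S_0\in\mathcal K_m$, rounds $T$, privacy parameter $\varepsilon$.

1. Run $T$ rounds of Gibbs evolution with $\beta=n\varepsilon/4$ and the fixed scale $\sigma=1/(20\beta\sqrt d)$.
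2. Let $\mu,\Sigma,C$ be the moments of $S_T$. If $C=0$, return $n$ copies of $\mu$.
3. For each record $y_j\neq\mu$ of $S_T$, intersect the line through $\mu$ and $y_j$ with the sphere $\{\|x\|^2=\operatorname{tr}\Sigma\}$. Divide the weight $\|y_j-\mu\|^2/(m\operatorname{tr}C)$ between the two intersection points so that their barycenter is $\mu$.
4. Round each weight up or down to a multiple of $1/n$, keeping the sum equal to one. Return the resulting dataset $\widehat S\in\mathcal X^n$.

**Theorem 4.2** (Private evolution with $d+2$ records). *Let $\mathcal F$ be any quadratic class. Assume $m\ge d+2$, $\varepsilon,\delta\in(0,1]$ and $n\varepsilon\ge4md$. For an absolute constant $C_0$, let*
$$T\ge C_0\,\kappa\,d\,(n\varepsilon)^2\Big(n\varepsilon\log(n\varepsilon)+\log\frac1{\varepsilon\delta}\Big).$$
*Then, from every $S_0\in\mathcal K_m$, Algorithm 1 is $(\varepsilon,\delta)$-DP, and for every $S\in\mathcal X^n$,*
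$$\mathbb E\,D_{\mathcal F}(S,S_T)\le\frac{3md}{n\varepsilon},\qquad \mathbb E\,D_{\mathcal F}(S,\widehat S)\le\frac{4md}{n\varepsilon}.$$
*If $S_0$ is drawn uniformly from $\mathcal K_m$ and is not released, the algorithm is $\varepsilon$-DP.*

The proof is in Appendix A.4. Each round uses $m$ variations and one evaluation of the IPM. The privacy guarantee covers only the output, so the intermediate populations must stay with the curator.

**Optimality.** At $m=d+2$ the error is $O(d^2/(n\varepsilon))$. For $\mathcal F=\{x^\top Ax:0\preceq A\preceq I\}$, the IPM is at least half the nuclear-norm distance between second moments. By d'Orsi et al. (2026, Theorem 1.3), every $\varepsilon$-DP algorithm has nuclear-norm error $\Omega(\min\{1,d^2/(n\varepsilon)\})$ with probability $0.9$ on some dataset in $\mathcal X^n$. The worst-case rate is therefore optimal up to a constant.

**The lower-bound instances.** Take $n\varepsilon$ to be a large constant times $d^4$. With $d+2$ records, Algorithm 1 passes below the error floors of both instances in Section 3 in $\operatorname{poly}(d)$ rounds. Making its selection greedy on the first instance, or deleting one record on the second, raises the worst-case cost to $e^{\Omega(d)}$.

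## 5 NO POPULATION SIZE SUFFICES BEYOND QUADRATIC QUERIES

One might hope that cubic queries have a threshold of their own at some larger polynomial size. They do not. Enlarging the space of quadratics by one function of a single coordinate already produces a trap.

**Proposition 5.1** (Any non-quadratic function creates a trap). *Fix $r\ge1$ and $\psi\in C^2(\mathbb R^r)$, and suppose that $\psi$ agrees with no polynomial of degree at most two on the unit ball. There is a constant $c=c(\psi)>0$ with the following property. For every $d\ge2r$, there are a one-point target $S$ and a query $f:\mathcal X\to[0,1]$ equal to a quadratic plus a multiple of $\psi(x_1,\dots,x_r)$. For every $m$, $\beta$, scale law and $T$, there is an $S_0\in\mathcal K_m$ from which Gibbs evolution satisfies*
$$\Pr\Big(\min_{t\le T}D_{\{f\}}(S,S_t)<c\Big)\le4rmT\,e^{-cd}.$$

The proof is in Appendix A.5. Since $mT$ is the total number of variations, no division of a subexponential budget between records and rounds succeeds.

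## 6 CONCLUSION

For Gibbs evolution on the ball, $d+2$ records are necessary and sufficient to optimize all quadratic IPMs efficiently from every initialization. At this size the error has the optimal rate for pure DP. The result needs both randomized selection and the quadratic structure.

Theorem 3.1 and Proposition 5.1 concern worst-case initialization and a selection strength that is fixed during the run. They leave open what annealing or a public diversity reward can achieve. It would also be useful to reduce the cubic dependence of $T$ on $n\varepsilon$.

## A MISSING PROOFS

The lower bounds use two elementary facts.

**Caps.** If $v$ is uniform on the unit sphere of $\mathbb R^\ell$, then $\Pr(v_1\ge t)\le e^{-\ell t^2/2}$ for $t\geq 0$. A union bound gives
$$\Pr\big(\|(v_1,\dots,v_r)\|\ge t\big)\le2r\,e^{-\ell t^2/(2r)}.\tag{3}$$

**Escape.** Let $S_0\sim\pi(\cdot\mid A)$ and $p=\Pr(S_1\notin A)$. By stationarity, the law of every $S_t$ is at most $\pi/\pi(A)$. Hence $\Pr(S_t\in A,\ S_{t+1}\notin A)\le p$, and
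$$\Pr(\text{the chain leaves }A\text{ by round }T)\le Tp.\tag{4}$$
By averaging, (4) also holds from some fixed $S_0\in A$.

### A.1 Proof of Proposition 3.1

Take the target $-e_1/2$ and the queries $f_i=\frac{36}{67}(g_i+\frac19)$, where
$$g_1=x_1^2+\tfrac13x_1-\tfrac1{12},\qquad g_2=x_1^2+\tfrac23x_1+\tfrac1{12},\qquad g_3=\|x\|^2+\tfrac23x_1+\tfrac1{12}.$$
Each $g_i$ maps $\mathcal X$ into $[-1/9,7/4]$, vanishes at the target, and has absolute value $1/12$ at the origin.

A population $Y$ that is no worse than $S_0$ has $g_1(Y)\ge-1/12$ and $g_3(Y)\le1/12$. The average over $Y$ of
$$2g_1-g_3+\tfrac14=2x_1^2-\|x\|^2$$
is then nonnegative. If $Y\ne S_0$, some nonzero record must therefore satisfy $2x_1^2\ge\|x\|^2$. Until the first move, each fresh variation has a uniformly random direction, whether or not it is projected. By (3), it satisfies this inequality with probability at most $2e^{-d/4}$. A union bound over the variations finishes the proof. ∎

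### A.2 Proof of Theorem 3.1

**The instance.** Let $\Lambda$ be a large absolute constant, chosen below, and put $\theta=1/(2\Lambda d^2)$. The queries are
$$\frac12+\frac1{10}\Big(3\langle v_0,x\rangle+\langle v_1,x\rangle^2-\langle v_2,x\rangle^2\pm\theta\|x\|^2\Big),\qquad\|v_0\|=\|v_1\|=\|v_2\|=1.$$
Let $w=\lambda_{\max}-\lambda_{\min}$, a seminorm on symmetric matrices. The target has mean $0$ and second moment $I/d$. On $\mathcal K_m$ we therefore have $\Phi=\Psi/10$, where
$$\Psi=3\|\mu\|+w(\Sigma)+\theta(1-\operatorname{tr}\Sigma).$$
Put $b=\beta/10$. We bound the probability of reaching $\{\Psi\le\theta/4\}$, which gives the theorem with $c=1/(80\Lambda)$.

Write $C=sI+H$ with $\operatorname{tr}H=0$, so that $\|H\|_{\rm op}\le w(H)$. Since $w(\mu\mu^\top)=\|\mu\|^2\le\|\mu\|$,
$$\|\mu\|+w(H)-\theta ds\ \le\ \Psi-\theta\ \le\ 4\|\mu\|+w(H).\tag{5}$$
If $m\le d$, then $C$ is singular, so $w(H)\ge s$ and $\Psi\ge\theta$ everywhere. Assume from now on that $m=d+1$. By (2), the law of the moments under $\pi$ is proportional to the measure
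$$W=\det(C)^{-1/2}e^{-b(\Psi-\theta)}\,\mathrm d\mu\,\mathrm ds\,\mathrm dH\quad\text{on }\mathcal M.$$

**Weak selection: $b\le4\Lambda d^3$.** Let $E=\{\Psi\le\theta/4\}$. The map $(\mu,\Sigma)\mapsto(2\mu,2\Sigma-I/d)$ doubles $\Psi$, preserves the constraint $\operatorname{tr}\Sigma\le1$, and has Jacobian $2^k$. On $E$ and its image, we have $\operatorname{tr}\Sigma\ge1/2$, and both $w(\Sigma)$ and $\|\mu\|^2$ are at most $\theta/2$. All eigenvalues of $C$ then lie in $[1/(4d),2/d]$.

It follows that the image lies in $\mathcal M$. The map reduces the density by a factor of at most $8^{d/2}e^{b\theta/4}\le(8e)^{d/2}$. Thus $\pi(E)\le2^{-k}(8e)^{d/2}\le e^{-d}$ for large $d$. Started from $\pi$, the chain visits $E$ by round $T$ with probability at most $(T+1)e^{-d}$. The same bound holds from some fixed start.

**Strong selection: $b>4\Lambda d^3$.** Put $u=2d^2/b$, so that $\Lambda ud\le1/2$. The trap is
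$$A=\{Y\in\mathcal K_m:\lambda_{\max}(C)\le\Lambda u\}.$$
On $A$, inequality (5) gives $\Psi\ge\theta/2$, and also $b\theta ds\le d$. We will show that the one-step escape probability from $\pi(\cdot\mid A)$ is at most $6e^{-d/32}$. The theorem then follows from (4).

*Mass of the trap.* Define $I_\mu=\int_{\mathbb R^d}e^{-b\|\mu\|}\mathrm d\mu$ and $I_H=\int e^{-bw(H)}\mathrm dH$. The second integral is over all traceless symmetric matrices, on which $w$ is a norm. For any norm $|\cdot|$ in dimension $\ell$, the mean of $|x|$ under the density proportional to $e^{-b|x|}$ is $\ell/b$. Markov's inequality therefore gives
$$\int_{w(H)\le u}e^{-bw(H)}\mathrm dH\ge\tfrac12I_H,\qquad\int_{\|\mu\|\le1/2}e^{-4b\|\mu\|}\mathrm d\mu\ge\tfrac12\,4^{-d}I_\mu.$$
All moments with $\|\mu\|\le1/2$ and $0\prec C\preceq\Lambda uI$ occur in $A$. Restrict first to $s\in[2u,3u]$ and $w(H)\le u$, where $uI\preceq C\preceq4uI$. By (5),
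$$W(A)\ge\tfrac14\,4^{-d}\,u\,(4u)^{-d/2}I_\mu I_H.\tag{6}$$
Next let $J(t)$ be the integral of $\det(C)^{-1/2}$ over $0\prec C\preceq tI$. It is finite by (2), and $J(t)=t^{d^2/2}J(1)$ by scaling. Restricting instead to $C\preceq uI$, where $bw(H)\le2d^2$, gives
$$W(A)\ge\tfrac12\,4^{-d}e^{-2d^2}J(u)I_\mu.\tag{7}$$

*The outer part of the trap has little mass.* Define
$$B_1=A\cap\{s\ge\Lambda u/200,\ w(H)\le\Lambda u/400\},\qquad B_2=A\cap\{4\|\mu\|+w(H)\ge\Lambda u/400\}.$$
On $B_1$ we have $C\succeq(\Lambda u/400)I$. By (5),
$$W(B_1)\le e^d\,\Lambda u\,(\Lambda u/400)^{-d/2}I_\mu I_H.$$
On $B_2$ we have $\|\mu\|+w(H)\ge\|\mu\|/2+\Lambda u/3200$. By (5) again,
$$W(B_2)\le e^{d-\Lambda d^2/1600}\,2^dJ(\Lambda u)I_\mu.$$
Dividing these bounds by (6) and (7), respectively, gives
$$\pi(B_1\mid A)\le4\Lambda\Big(\frac{160e}{\sqrt\Lambda}\Big)^d,\qquad\pi(B_2\mid A)\le2(8e)^d\Big(e^2\sqrt\Lambda\,e^{-\Lambda/1600}\Big)^{d^2}.$$
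Choose $\Lambda$, and then $d_0$, so that both are at most $e^{-d}$. On the rest of $A$,
$$\lambda_{\max}(C)\le\Lambda u/100,\qquad\Psi-\theta\le\Lambda u/400.\tag{8}$$

*Jumps are rejected.* In the coordinates (1), the variation is $Z'=Z+\sigma G/\sqrt m$, where $G$ is a standard Gaussian $d\times d$ matrix. The norm $\|G\|_{\rm op}$ is at least the norm of the first row, which is below $\sqrt d/2$ with probability at most $e^{-d/32}$. Testing $G$ on a unit vector orthogonal to its first $d-1$ rows shows that its least singular value $s_{\min}(G)$ exceeds $\sqrt d/4$ with probability at most $2e^{-d/32}$. So $s_{\min}(G)\le\|G\|_{\rm op}/2$ except with probability $3e^{-d/32}$.

Suppose that this holds, that $Y$ satisfies (8), and that $Y'\in\mathcal K_m\setminus A$. Then $\|Z\|_{\rm op}\le0.1\|Z'\|_{\rm op}$, and hence $\sigma\|G\|_{\rm op}/\sqrt m\le1.1\|Z'\|_{\rm op}$. It follows that
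$$s_{\min}(Z')\le\|Z\|_{\rm op}+\sigma s_{\min}(G)/\sqrt m\le0.65\|Z'\|_{\rm op}.$$
By (5),
$$\Psi(Y')-\theta\ge(1-0.65^2-\theta d)\lambda_{\max}(C')\ge\Lambda u/2.$$
Together with (8), this shows that $Y'$ is accepted with probability at most $e^{-b\Lambda u/4}\le e^{-d}$, whatever the scale. The one-step escape probability is thus at most $3e^{-d}+3e^{-d/32}\le6e^{-d/32}$. ∎

### A.3 Proof of Theorem 4.1

Let $\Gamma=\{Q\in SO(m):Q\mathbf 1=\mathbf 1\}\cong SO(m-1)$. The action $Y\mapsto QY$ preserves $M$ and $\pi$. Put $\bar g(Y)=\mathbb E_Q\,g(QY)$ for a Haar-distributed $Q\in\Gamma$. Then
$$\operatorname{Var}_\pi g=\mathbb E_{Y\sim\pi}\operatorname{Var}_Qg(QY)+\operatorname{Var}_\pi\bar g,\qquad\mathbb E_\pi\|\nabla\bar g\|^2\le\mathbb E_\pi\|\nabla g\|^2.\tag{9}$$

**Variance along orbits.** In the Frobenius metric, $SO(\ell)$ has Ricci curvature $(\ell-2)/4$, so its Poincaré constant is at most $4/(\ell-2)$ (Anderson et al., 2010, Section 4.4). For skew-symmetric $\Omega$ we have $\|\Omega QY\|\le\sqrt m\|\Omega\|$. The gradient of $Q\mapsto g(QY)$ therefore has norm at most $\sqrt m\|\nabla g(QY)\|$. Since $m\ge4$, the first term in (9) is at most
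$$\frac{4m}{m-3}\,\mathbb E_\pi\|\nabla g\|^2\le16\,\mathbb E_\pi\|\nabla g\|^2.$$

**From moments to records.** Since $m-1>d$, the group $SO(m-1)$ acts transitively on each set $\{Z:Z^\top Z=C\}$. Thus $\bar g=h(M)$, with $h$ smooth in the interior of $\mathcal M$. For a direction $\dot M$ tangent to $\mathcal M$, define
$$\|\dot M\|_M=\min\{t\ge0:-tM\preceq\dot M\preceq tM\}=\|M^{-1/2}\dot MM^{-1/2}\|_{\rm op},$$
and let $|dh|_M$ be the dual norm of the differential of $h$. We claim that
$$|dh|_{M(Y)}^2\le2m\|\nabla\bar g(Y)\|^2.\tag{10}$$
Let $\dot\mu$ and $\dot C$ be the derivatives of $\mu$ and $C$ in the direction $\dot M$. With $L=\begin{pmatrix}1&0\\\mu&I\end{pmatrix}$,
$$M=L\begin{pmatrix}1&0\\0&C\end{pmatrix}L^\top,\qquad\dot M=L\begin{pmatrix}0&\dot\mu^\top\\\dot\mu&\dot C\end{pmatrix}L^\top.$$
If $\|\dot M\|_M\le1$, it follows that $\|C^{-1/2}\dot\mu\|\le1$ and $\|C^{-1/2}\dot CC^{-1/2}\|_{\rm op}\le1$. Set $\dot Z=\frac12ZC^{-1}\dot C$, so that $\dot Z^\top Z+Z^\top\dot Z=\dot C$. Since $\operatorname{tr}C\le1$,
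$$\|\dot\mu\|^2\le1,\qquad\|\dot Z\|^2=\tfrac14\|C^{-1/2}\dot C\|^2\le\tfrac14\operatorname{tr}C\le\tfrac14.$$
By (1), the direction $\dot M$ is realized by a direction $\dot Y$ with $\|\dot Y\|^2\le2m$. This proves (10).

By (2), the moments have the log-concave law $\rho\propto\det(M)^ae^{-V(M)}$ on $\mathcal M$. It remains to bound $\operatorname{Var}_\rho h$.

**Variance across orbits when $m\ge d+3$.** We use the inequality of Brascamp & Lieb (1976) in the following form. If $\rho\propto e^{-F-V}$ on a convex set, with $\nabla^2F\succ0$ and $V$ convex, then $\operatorname{Var}_\rho h\le\mathbb E_\rho\langle(\nabla^2F)^{-1}\nabla h,\nabla h\rangle$.

Take $F=-a\log\det M$. Its Hessian satisfies
$$\nabla^2F[\dot M,\dot M]=a\|M^{-1/2}\dot MM^{-1/2}\|^2\ge a\|\dot M\|_M^2.$$
Using (10),
$$\operatorname{Var}_\rho h\le\frac1a\,\mathbb E_\rho|dh|_M^2\le\frac{4m}{m-d-2}\,\mathbb E_\pi\|\nabla\bar g\|^2\le8\kappa\,\mathbb E_\pi\|\nabla\bar g\|^2.$$

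**Variance across orbits when $m=d+2$.** Here $a=0$, and we use the shape of $\mathcal M$ instead. Let $x,y$ lie on a chord with endpoints $p,q$, in the order $p,x,y,q$. Their cross-ratio distance is
$$\Delta(x,y)=\frac{\|x-y\|\,\|p-q\|}{\|p-x\|\,\|y-q\|}.$$
Lovász & Vempala (2007) prove that $\rho(E_3)\ge\Delta(E_1,E_2)\rho(E_1)\rho(E_2)$ for every log-concave probability measure on a convex body and every partition of the body into measurable sets $E_1,E_2,E_3$.

Hence $\rho$ has Cheeger constant at least $1/2$ in the Hilbert metric $\log(1+\Delta)$. By Cheeger's inequality in metric spaces (Bobkov & Houdré, 1997), $\operatorname{Var}_\rho h$ is at most $16$ times the mean squared slope of $h$ in this metric.

The Hilbert norm of $\dot M$ at $M$ is $1/t_++1/t_-$, where $M\pm t_\pm\dot M$ are the endpoints of the chord. Both endpoints are positive semidefinite, so this norm is at least $\|\dot M\|_M$. The slope of $h$ is therefore at most $|dh|_M$. Since $\kappa=m$ here, (10) gives
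$$\operatorname{Var}_\rho h\le32\kappa\,\mathbb E_\pi\|\nabla\bar g\|^2.$$

In both cases, (9) yields a Poincaré constant of at most $16+32\kappa\le48\kappa$. ∎

### A.4 Proof of Theorem 4.2

Write $q=md$, so that $\beta\ge q$. Let $P$ be the transition kernel, and write $\pi(x)$ for the density of $\pi$.

**Post-processing.** Let $Y\in\mathcal K_m$ have $C\neq0$, and put $v_j=(y_j-\mu)/\|y_j-\mu\|$. The equation $\|\mu+tv_j\|^2=\operatorname{tr}\Sigma$ has two roots with product $-\operatorname{tr}C$. The mean-zero law on these roots has variance $\operatorname{tr}C$. The measure built in Step 3 is thus supported in $\mathcal X$, has mean $\mu$, and has covariance
$$\sum_j\frac{\|y_j-\mu\|^2}{m\operatorname{tr}C}\,(\operatorname{tr}C)\,v_jv_j^\top=C.$$
It gives every quadratic query the same value as $Y$ does. If $C=0$, the point $\mu\in\mathcal X$ does so. In particular, $0\le\Phi\le1$ on $\mathcal K_m$. Rounding at most $2m$ weights changes each query by at most $m/n$.

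**Lipschitz bound.** Suppose $f(x)=x^\top Ax+\langle v,x\rangle+f(0)$ maps $\mathcal X$ into $[0,1]$, with $A$ symmetric. Comparing its values at $0$ and at antipodal points gives $\|A\|_{\rm op}\le1$ and $\|v\|\le1/2$. Hence $Y\mapsto f(Y)$ is $3/\sqrt m$-Lipschitz on $\mathcal K_m$, and $\beta\Phi$ is Lipschitz with constant $\lambda=3\beta/\sqrt m$. Our choice of $\sigma$ ensures
$$\lambda\sigma\sqrt q\le1,\qquad\sigma\le\sqrt m/(20q).$$

**Spectral gap.** Let $\varphi_\sigma$ be the density of $N(0,\sigma^2I_q)$, and put $\tau^2=\sigma^2q/(q+1)$. Since $\lambda\|z\|\le\|z\|^2/(2q\sigma^2)+1/2$,
$$\varphi_\tau(z)=(1+1/q)^{q/2}e^{-\|z\|^2/(2q\sigma^2)}\varphi_\sigma(z)\le e\cdot e^{-\lambda\|z\|}\varphi_\sigma(z).\tag{11}$$
For $x\in\mathcal K_m$, let $\nu_x$ be the law of $x+\tau\xi$ conditioned to lie in $\mathcal K_m$, where $\xi$ is standard Gaussian. The conditioning event has probability at least $1/4$. Indeed, with probability at least $0.3-0.05$ we have both $\langle x,\xi\rangle\le-\|x\|/2$ and $\|\xi\|^2\le20q$, and then
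$$\|x+\tau\xi\|^2\le\|x\|^2-\tau\|x\|+\tau\sqrt m\le m.$$
A feasible step $z$ is accepted with probability at least $\frac12e^{-\lambda\|z\|}$. Together with (11), this gives
$$\nu_x\le8e\,P(x,\cdot).\tag{12}$$

Let $F$ be bounded and measurable, and define
$$g(x)=\mathbb E_{y\sim\nu_x}F(y),\qquad R(x)=\mathbb E_{y\sim\nu_x}(F(y)-F(x))^2.$$
Then $(F-g)^2\le R$. The function $g$ is smooth, with
$$\nabla g(x)=\tau^{-2}\,\mathbb E_{y\sim\nu_x}[(F(y)-g(x))(y-x)].$$
Every unit vector $v$ satisfies $\mathbb E_{\nu_x}\langle v,y-x\rangle^2\le4\tau^2$. By Cauchy–Schwarz, $\|\nabla g\|^2\le4R/\tau^2\le8R/\sigma^2$. Theorem 4.1 now gives
$$\operatorname{Var}_\pi F\le2\,\mathbb E_\pi(F-g)^2+2\operatorname{Var}_\pi g\le(2+768\kappa/\sigma^2)\,\mathbb E_\pi R.$$
By (12), $\mathbb E_\pi R\le16e\,\langle F,(I-P)F\rangle_\pi$. The spectral gap $\gamma$ therefore satisfies $1/\gamma=O(\kappa/\sigma^2)=O(\kappa d\beta^2)$.

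The operator $P$ has no negative spectrum. Apart from a nonnegative holding term, its quadratic form has the kernel
$$\varphi_\sigma(x-y)\frac{\pi(x)\pi(y)}{\pi(x)+\pi(y)}=\int_0^\infty\pi(x)e^{-t\pi(x)}\,\varphi_\sigma(x-y)\,\pi(y)e^{-t\pi(y)}\,dt,$$
which is positive semidefinite because the Gaussian kernel is.

**Mixing from every start.** By (12), the chain moves in each round with probability at least $1/(8e)$. Given the time of its first move, the new state has Lebesgue density at most $8e(2\pi\sigma^2)^{-q/2}$. The stationary density is at least $e^{-\beta}(2\sqrt m)^{-q}$. The ratio of these densities is at most $B=8e^{1+\beta}(\sqrt m/\sigma)^q$, and $\log B=O(\beta\log\beta)$. Splitting on whether the first move occurs by round $T/2$,
$$\sup_{x\in\mathcal K_m}\|P^T(x,\cdot)-\pi\|_{\rm TV}\le\Big(1-\frac1{8e}\Big)^{\lfloor T/2\rfloor}+\sqrt B\,e^{-\gamma T/2}\le\eta:=\frac{\varepsilon\delta e^{-\beta}}8,\tag{13}$$
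provided $C_0$ is large enough.

**Privacy.** Replacing one sensitive record changes $\Phi$ by at most $1/n$ everywhere. The stationary densities of neighboring datasets are therefore within a factor $e^{2\beta/n}=e^{\varepsilon/2}$. By (13), the iterate $S_T$ is $(\varepsilon/2,(1+e^{\varepsilon/2})\eta)$-DP, and hence $(\varepsilon,\delta)$-DP.

A uniform start has density $h_0\in[0,e^\beta]$ with respect to $\pi$. By reversibility, $S_T$ has density $P^Th_0$ with respect to $\pi$. Inequality (13) gives $|P^Th_0-1|\le e^\beta\eta\le\varepsilon/8$ pointwise. The laws of $S_T$ on neighboring datasets then have density ratio at most
$$e^{\varepsilon/2}\,\frac{1+\varepsilon/8}{1-\varepsilon/8}\le e^\varepsilon.$$
Steps 2–4 do not use $S$, so they preserve both guarantees.

**Accuracy.** For $t\in(0,1)$, put $M_t=tM+(1-t)M(S)\in\mathcal M$. Then $\Phi(M_t)=t\Phi(M)$. The covariance $\Sigma-\mu\mu^\top$ is a matrix-concave function of $M$, so $C(M_t)\succeq tC(M)$ and $\det M_t\ge t^d\det M$.

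Let $\mathcal Z(\beta)=\int_{\mathcal M}\det(M)^ae^{-\beta\Phi}\,dM$. Restricting this integral to the image of $M\mapsto M_t$ gives $\mathcal Z(\beta)\ge t^{k+ad}\mathcal Z(t\beta)$. Since $k+ad=d(m+1)/2$,
$$\mathbb E_\pi e^{(1-t)\beta\Phi}\le t^{-d(m+1)/2}.$$
Jensen's inequality and the limit $t\to1$ yield $\mathbb E_\pi\Phi\le d(m+1)/(2\beta)$. Since $\eta\le1/(n\varepsilon)$ and $m\ge4$,
$$\mathbb E\,\Phi(S_T)\le\frac{2d(m+1)+1}{n\varepsilon}\le\frac{3md}{n\varepsilon}.$$
Adding the rounding error $m/n$ gives the bound for $\widehat S$. ∎

### A.5 Proof of Proposition 5.1

**The instance.** Let $R$ be $\psi$ minus its second-order Taylor polynomial at $0$. After changing the sign of $R$ if necessary, $R(z^*)>0$ for some $\|z^*\|\le1$. Put
$$\lambda=R(z^*)/4,\qquad\phi(z)=R(z)-\lambda\|z\|^2.$$
At the origin, $\phi$ and its gradient vanish and its Hessian is $-2\lambda I$. So there is a $\tau>0$ such that $\phi$ is nonincreasing along rays from the origin within $\{\|z\|\le\tau\}$.

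Write $x=(z,w)\in\mathbb R^r\times\mathbb R^{d-r}$, and define
$$g(x)=\phi(z)-\lambda\|x\|^2,\qquad G=2\lambda+\max_{\|z\|\le1}|R(z)|,\qquad f=\frac12+\frac g{2G}.$$
The target is $x^*=(z^*,0)$, where $g(x^*)\ge2\lambda$. The trap is
$$A=\{Y\in\mathcal K_m:\|z_j\|\le\tau\text{ for all }j\}.$$
On $A$ we have $g(Y)\le0$, and so $\Phi=(g(x^*)-g(Y))/(2G)\ge\lambda/G$. With $b=\beta/(2Gm)$, the density of $\pi(\cdot\mid A)$ is proportional to
$$e^{-b\lambda\|Y\|^2}\,\mathbf 1_{\|Y\|^2\le m}\prod_je^{b\phi(z_j)}\mathbf 1_{\|z_j\|\le\tau}.$$

**Records lie well inside the trap.** Fix $j$ and condition on the $z_i$ with $i\ne j$. The vector $v=(z_j,w_1,\dots,w_m)$ has dimension at least $md/2$ and norm at most $\sqrt m$. Its density is a radial function times a function of $z_j$ that is nonincreasing along rays.

Condition also on $\|v\|$ and on the direction of $z_j$. The law of $\|z_j\|$ is then its law under the uniform measure on a sphere, reweighted by a nonincreasing function. Such a reweighting cannot increase upper-tail probabilities. By (3),
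$$\Pr(\|z_j\|>\tau/2)\le2r\,e^{-d\tau^2/(16r)}.$$

**Feasible variations barely move $z_j$.** The step $Y'-Y$ has a uniformly random direction in $\mathbb R^{md}$, and its length is at most $2\sqrt m$ whenever $Y'\in\mathcal K_m$. By (3),
$$\Pr\big(Y'\in\mathcal K_m,\ \|z_j'-z_j\|>\tau/2\big)\le2r\,e^{-d\tau^2/(32r)}.$$
Summing over $j$, the one-step escape probability is at most $4rm\,e^{-d\tau^2/(32r)}$. Inequality (4) gives the proposition with $c=\min\{\lambda/G,\ \tau^2/(32r)\}$. ∎
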